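# The Price of Indirect Observations in Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which oracle inequalities can be achieved when a given collection of functions is aggregated from indirect Gaussian observations. For every operator, collection and penalty, we prove that an approximate source condition is sufficient and, up to explicit losses in its parameters, necessary. We also bound the optimal remainder above and below by a local entropy formula. For a collection of $M$ candidates, the losses depend on $M$ only through $\log\log M$, and no criterion based on distances can avoid such a factor.

## Introduction

Let $F:\mathcal X\to\mathcal Y$ be a bounded linear operator between Hilbert spaces. Suppose that a signal $x^*\in\mathcal X$ has to be reconstructed from

$$Y=Fx^*+\varepsilon\xi, \tag{1}$$

where $\xi$ is a Gaussian white noise. Many regularization methods are available, and each produces its own candidate. Given candidates $x_1,\dots,x_M$, a set $K$ of their linear combinations and a penalty on $K$, aggregation looks for an estimator $\hat x$ such that

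$$\mathbb E\|\hat x-x^*\|^2\leqslant(1+\eta)\inf_{k\in K}\big\{\|k-x^*\|^2+\mathrm{pen}(k)\big\}\qquad\text{for all }x^*\in\mathcal X, \tag{2}$$

with $\eta$ small. Our question is which penalties can appear in (2), for a given $F$ and a given $K$.

Much is known when $F$ is the identity. The optimal remainders for the least favorable collections are given in [23], see also [5]. For an individual model, the relevant quantity is the local entropy of Le Cam and Birgé [15, 2]. It gives the minimax rate over every convex or star-shaped set [18, 20].

Hebiri, Loubes and Rochet [10] raised the question of the price of indirect observations. They prove an oracle inequality for a weighted $\ell^1$ penalty, under a restricted eigenvalue assumption. Their weight for $x_m$ plays the role of the norm of a solution of $F^\star w=x_m$, and they interpret it as a source condition. Their bound is informative only for mild ill-posedness. Pensky [19] and Abramovich, De Canditiis and Pensky [1] obtain inequalities with weights of the same kind, the latter also for severely ill-posed problems. Families of linear estimators are treated in [6, 9]. As far as we know, none of these bounds has a converse that holds for an arbitrary collection and operator.

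Two other lines of work do give converses for general operators. Juditsky and Nemirovski [13, 14] construct nearly optimal procedures for signals known to lie in an ellitope or in a finite union of convex compact sets. Their aggregation routines use pairwise tests and lose a factor logarithmic in the number of candidates. For deterministic noise, the existence of an instance optimal decoder is equivalent to a null space property of $K-K$ [7, 4]. This is again a condition on pairs. With white noise, one must also count how many elements of $K$ compete with each other at each frequency.

We give a condition that does this counting, and we show that it characterizes (2). There is no assumption on the singular values of $F$, on the Gram matrix of the collection or on the shape of $K$. When the penalty is constant, the result takes the form of an entropy formula which extends that of Le Cam and Birgé. The necessary and sufficient conditions differ by powers of $\eta$ and of a factor $L$. For fixed $\eta$, this factor is at most of order $\log M$, and it is of order $\log\log M$ when $K=\{x_1,\dots,x_M\}$. We also construct two collections with comparable distances at every frequency whose optimal remainders differ by a factor of order $L$.

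Section 1 fixes the model and the notation. The results are stated and discussed in Section 2. Appendix **A** contains three lemmas on the Gaussian model, and Appendix **B** contains the proofs of the theorems.

## 1 Inverse problem model

The spaces $\mathcal X$ and $\mathcal Y$ are real and separable. The operator $F\neq0$ is known and need not be compact or injective. Its adjoint is $F^\star$. Model (1) means that we observe

$$Y(h)=\langle Fx^*,h\rangle+\varepsilon\,\xi(h),\qquad h\in\mathcal Y,$$

where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(h)\xi(h')=\langle h,h'\rangle$. Regression at $n$ fixed points with standard Gaussian errors is the case where $\mathcal Y=\mathbb R^n$ carries the empirical norm and $\varepsilon=n^{-1/2}$. We write $\mathbb P_x$ and $\mathbb E_x$ when $x^*=x$. The letter $C$ denotes positive absolute constants.

Let $|F|=(F^\star F)^{1/2}$. For $b>0$, let $\Pi_b=\mathbb 1_{[0,b]}(|F|)$ be the projection on the singular values not larger than $b$. If $\Pi_bu=0$, then

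$$Gu:=F(F^\star F)^{-1}u\quad\text{satisfies}\quad F^\star Gu=u,\qquad\|Gu\|\leqslant\|u\|/b, \tag{3}$$

where the inverse is taken on the range of $I-\Pi_b$.

The functions $x_1,\dots,x_M$ are deterministic, and $V$ is their span. Let $K$ be any nonempty subset of $V$. Model selection, convex, linear and sparse aggregation correspond to taking for $K$ the collection itself, its convex hull, $V$, and the combinations of at most $s$ elements. Given $\mathrm{pen}:K\to[0,\infty)$, set

$$q(x)=\inf_{k\in K}\big\{\|k-x\|^2+\mathrm{pen}(k)\big\}.$$

We say that **Property $O(\eta,\varepsilon)$** holds if, at noise level $\varepsilon$, some estimator satisfies $\mathbb E_x\|\hat x-x\|^2\leqslant(1+\eta)q(x)$ for all $x\in\mathcal X$. The estimator may be any measurable function of $Y$ with values in $\mathcal X$. For $0<\eta\leqslant1$, we put

$$d=\max\{1,\min(M,\log|K|)\},\qquad L=8+\lceil\log_2(d/\eta)\rceil .$$

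## 2 Aggregation under a source condition for inverse problems

We begin with the condition. Fix $\theta\geqslant0$ and $\varepsilon>0$.

**Assumption $S(\theta,\varepsilon)$:** For every $c\in K$ and every nonempty finite set $T\subset K$,

$$\inf_{(w_k)\in\mathcal Y^T}\ \mathbb E\max_{k\in T}\Big\{\varepsilon\,\xi(w_k)+\frac1\theta\|k-c-F^\star w_k\|^2-\|k-c\|^2-\mathrm{pen}(k)\Big\}\leqslant\mathrm{pen}(c). \tag{4}$$

If $\theta=0$, the second term is $0$ when $F^\star w_k=k-c$ and $+\infty$ otherwise.

Roughly speaking, each difference $k-c$ must lie within relative error $\sqrt\theta$ of some $F^\star w_k$, and the sources $w_k$ must together have a small Gaussian complexity. The first requirement is an approximate source condition in the sense of [11]. The second is an offset complexity, as in [17]. The sources may be chosen anew for each center $c$. The assumption becomes weaker when $\theta$ increases. It also becomes weaker when $\varepsilon$ decreases, because the expectation in (4) is convex and even in $\varepsilon$.

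**Theorem 2.1** *For all $F$, $K$, $\mathrm{pen}$, $\varepsilon>0$ and $0<\eta\leqslant1$,*

$$S\Big(\frac\eta8,\,8\varepsilon\Big)\ \Longrightarrow\ O(\eta,\varepsilon)\ \Longrightarrow\ S\Big(20L\eta,\,\frac{\sqrt\eta}{16L}\,\varepsilon\Big).$$

*In the first implication, the estimator takes its values in the closed convex hull of $K$.*

The penalty is the same in the three statements. Suppose that some method achieves (2) with $160L\eta\leqslant1$. Then the source condition holds, and it gives back (2) for an aggregate, with leading constant $1+160L\eta$ and $CL^2/\eta$ times more observations. In this sense every nearly sharp oracle inequality comes from a source condition. None of the losses depends on the operator.

For constant penalties the answer is more explicit. Define the *price of aggregation* and its regularized version by

$$R_\eta(\varepsilon)=\inf_{\hat x}\sup_{x\in\mathcal X}\big\{\mathbb E_x\|\hat x-x\|^2-(1+\eta)\,\mathrm{dist}^2(x,K)\big\},\qquad\bar R_\eta(\varepsilon)=\sup_{t\geqslant1}\frac{R_\eta(t\varepsilon)}{t^2}.$$

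The two coincide if $K$ is star-shaped, hence for convex, linear and sparse aggregation. Indeed, $t^{-2}R_\eta(t\varepsilon)$ is the price of $K/t$ at level $\varepsilon$, and a translate of $K/t$ is then contained in $K$.

Let $B(c,r)$ denote the closed ball. Let $H_\tau(r,b)$ be the logarithm of the largest number of points at mutual distances larger than $\tau r$ that can be found in one of the sets $\Pi_b(K\cap B(c,r))$, $c\in K$. Put

$$\Delta(\tau)=\sup_{r>0,\ b>0}\ \min\Big\{r^2,\ \frac{\varepsilon^2}{b^2}\,H_\tau(r,b)\Big\}.$$

**Theorem 2.2** *For all $F$, $K$, $\varepsilon>0$ and $0<\eta\leqslant1$,*

$$\frac{\eta^2}2\,\Delta\big(C\sqrt\eta\big)\ \leqslant\ \bar R_\eta(\varepsilon)\ \leqslant\ CL\,\Delta\Big(\frac1{10}\sqrt{\eta/L}\Big).$$

*If $K$ is convex, then also $R_\eta(\varepsilon)\leqslant CL^2\Delta(\sqrt\eta/20)$.*

For $F=I$, the definition of $\Delta$ is the usual balance between a squared radius and a local entropy. In general, $\Delta$ counts the elements of a ball of $K$ that still differ after projection on the singular values below $b$. It charges their entropy at the noise level $\varepsilon/b$, and then takes the worst $b$. Here are two examples, with $\tau\leqslant1$.

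*Linear aggregation.* Let $N(b,\tau)$ be the number of singular values of $\Pi_b|_V$ that exceed $\tau$. The volume bounds for ellipsoids give

$$\varepsilon^2\log2\ \sup_b\frac{N(b,2\tau)}{b^2}\leqslant\Delta(\tau)\leqslant\varepsilon^2\log\Big(1+\frac4\tau\Big)\sup_b\frac{N(b,\tau/4)}{b^2}.$$

This is finite for every injective $F$. By contrast, the variance of the projection estimator is finite only if $V$ lies in the range of $F^\star$.

*Sparse aggregation.* If $F$ is injective, there is $b>0$ such that $\|\Pi_bz\|\leqslant\tau\|z\|/2$ on $K-K$. Then $\Delta(\tau)\leqslant\varepsilon^2b^{-2}s\log(3eM/(s\tau))$. The remainder is thus of order $\varepsilon^2$ for every fixed collection and every degree of ill-posedness, with no restricted eigenvalue assumption.

The next result shows that the factor $L$ is not an artifact of the proofs.

**Theorem 2.3** *There are absolute constants $\theta_0,\varepsilon_0>0$ with the following property. Let $J\geqslant1$ be an integer, $t\geqslant1$ and $0<\eta\leqslant1$. There exist an invertible $F$, two finite collections $K_1,K_2$ with $J\leqslant L\leqslant C(J\log(2t)+\log(1/\eta))$, and a bijection $k\mapsto\tilde k$ from $K_1$ to $K_2$, such that:*

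*(a) For every bounded Borel function $\varphi$ and all $k,k'\in K_1$,*

$$\tfrac12\|\varphi(|F|)(k-k')\|^2\leqslant\|\varphi(|F|)(\tilde k-\tilde k')\|^2\leqslant\tfrac32\|\varphi(|F|)(k-k')\|^2 .$$

*Moreover $\Delta(\tau)\leqslant3\varepsilon^2$ for both collections and all $\tau$ and $\varepsilon$.*

*(b) At noise level $1$, the minimax risk over $K_1$ is at least $J/2$.*

*(c) For $K_2$, we have $R_\eta(t)\leqslant4/\eta$.*

*(d) For $K_2$ and $\mathrm{pen}\equiv J$, Assumption $S(\theta_0,\varepsilon_0)$ fails.*

Fix $t$ and $\eta$, and let $J$ grow. By (a) and (b), the factor $L$ in front of $\Delta$ in Theorem 2.2 has the right order. By (c), no quantity that is stable under bounded distortions of the distances in (a) can give the price up to constants. Now take $\eta=4/J$ and $t=J^2$. Then (c) and (d) show that the factor $L$ in the parameter $20L\eta$ of Theorem 2.1 cannot be replaced by $o(L/\log L)$.

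We finally turn to leading constant one. Set

$$\Omega(z)=\sup_{x\in\mathcal X}\{q(x)-\|x-z\|^2\}\geqslant0 .$$

The function $\Omega+\|\cdot\|^2$ is convex and lower semicontinuous, being a supremum of continuous affine functions. For a convex combination $z=\sum p_kk$, we have

$$\Omega(z)\leqslant\sum p_k\big(\|k-z\|^2+\mathrm{pen}(k)\big). \tag{5}$$

So $\Omega$ measures how dispersed the weights of an aggregate must be, like the variance term in $Q$-aggregation [8]. When this term is added to the loss, the exact source condition is the right one and all the logarithms disappear.

**Theorem 2.4** *Under $S(0,8\varepsilon)$, there is an estimator such that*

$$\mathbb E_x\big[\|\hat x-x\|^2+\tfrac12\Omega(\hat x)\big]\leqslant q(x)\qquad\text{for all }x\in\mathcal X. \tag{6}$$

*Conversely, if some estimator satisfies (6), then $S(0,\varepsilon)$ holds.*

If $K$ is closed and convex and $\mathrm{pen}\equiv R$, then $\Omega$ equals $R$ on $K$ and $+\infty$ elsewhere. In that case (6) simply says that $\hat x\in K$ satisfies a sharp oracle inequality with remainder $R/2$. A source condition of the kind used in [10] is therefore unavoidable for such aggregates.

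These results have some limits. Our aggregates are obtained from posterior means by a minimax argument, and we give no algorithm for them. We do not claim that the powers of $\eta$ are optimal. Large leading constants are not characterized, and neither is the case $\eta=0$ without the term $\Omega$.

## Appendix A

We use four classical facts. The first three can be found in [3].

- *Sudakov's inequality.* There is an absolute constant $\kappa>0$ such that $\mathbb E\max_{i\leqslant N}\xi(h_i)\geqslant\kappa\delta\sqrt{\log N}$ whenever the $h_i$ are at mutual distances at least $\delta$.
- *Duality for the Kullback divergence.* We have $\mathbb E_Qf\leqslant\log\mathbb E_Pe^f+\mathrm{KL}(Q,P)$.
- *The mixture minimizes the average divergence.* Hence the mutual information between $Z$ and $Y$ is at most $\mathbb E\,\mathrm{KL}(P_{Y|Z},Q)$, for any fixed law $Q$.
- *Sion's theorem* [22]. Let $\Phi(p,w)$ be continuous and concave in $p$ on a compact convex set, and continuous and convex in $w$ on a convex set. Then $\inf_w\max_p\Phi=\sup_p\inf_w\Phi$.

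We write $\mathrm{Ent}$ for the Shannon entropy. A random vector $g$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle g,h\rangle}\leqslant e^{\sigma^2\|h\|^2/2}$ for all $h$.

**Lemma A.1** *(a) Let $Z$ be a finitely valued random variable, defined jointly with $\xi$. Define $g_Z$ by $\langle g_Z,h\rangle=\mathbb E[\xi(h)|Z]$. Then $g_Z$ is $1$-subgaussian and $\mathbb E\|g_Z\|^2\leqslant2\,\mathrm{Ent}(Z)$.*

*(b) Let $g$ be $1$-subgaussian and take at most $N$ values, all in a subspace of dimension at most $M$. Then $\mathbb Ee^{\|g\|^2/4}\leqslant\min(2^{M/2},\sqrt N)$.*

*Proof.* The vector $g_Z$ is subgaussian by Jensen's inequality. If a $1$-subgaussian vector equals $h$ on an event of probability $\pi$, then $\pi e^{\|h\|^2}\leqslant e^{\|h\|^2/2}$, that is, $\|h\|^2\leqslant2\log(1/\pi)$. This gives (a), and the bound $\sum\sqrt{\pi_i}\leqslant\sqrt N$ in (b). For the other bound, integrate the subgaussian inequality over $h\sim\mathcal N(0,I/2)$ in the subspace. $\square$

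**Lemma A.2** *Let $\theta>0$. Assumption $S(\theta,\varepsilon)$ holds if and only if, for every $c\in K$ and every finitely valued random element $k$ of $K$ defined jointly with $\xi$,*

$$\inf_w\mathbb E\Big[\varepsilon\,\xi(w_k)+\frac1\theta\|k-c-F^\star w_k\|^2\Big]\leqslant\mathcal B:=\mathbb E\big[\|k-c\|^2+\mathrm{pen}(k)+\mathrm{pen}(c)\big]. \tag{7}$$

*Proof.* A random element of $T$ is described by its conditional probabilities $(p_k)_{k\in T}$ given $\xi$. These form a weakly compact convex subset of $(L^2)^T$. The expected maximum in (4) is the maximum over $p$ of $\mathbb E\sum_kp_k\{\cdots\}$. This expression is affine and weakly continuous in $p$, and convex and continuous in $w$. Sion's theorem applies. $\square$

Now fix $c\in K$. Let $X$ be a finitely valued random vector of $\mathcal X$, and let $s$ be an independent uniform sign. We write $\mathbb E^X$ for the expectation when $Y$ is drawn from $\mathbb P_{c+sX}$, with a fresh noise. We call $X$ *hidden* if

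$$2\,\mathbb E^X\langle f,sX\rangle\leqslant\mathbb E^X\|f\|^2+\mathbb E_c\|f\|^2+\eta\,\mathbb E\|X\|^2 \tag{8}$$

for every function $f(Y)$ with values in $\mathcal X$ for which the right side is finite. In the next lemma, (a) is a second moment argument as in [12], and (b) uses the information bound of [21].

**Lemma A.3** *Let $(P_j)$ be countably many orthogonal projections with sum $I$. Each of the following conditions implies that $X$ is hidden.*

*(a) For all $j$, $\ \mathbb E\big[(e^{\|FX\|^2/\varepsilon^2}-1)\mathbb 1_{\{P_jX\neq0\}}\big]\leqslant\eta$.*

*(b) Almost surely, at most one $P_jX$ is nonzero. Each $sP_jX$ is $\sigma_j$-subgaussian, with $\sigma_j\|FP_j\|\leqslant\sqrt\eta\,\varepsilon$.*

*Proof.* (a) The likelihood ratio $\ell_z=d\mathbb P_{c+z}/d\mathbb P_c$ satisfies $\mathbb E_c(\ell_z-1)^2=e^{\|Fz\|^2/\varepsilon^2}-1$. Let $U_j(Y)$ be the average of $sP_jX\,(\ell_{sX}(Y)-1)$ over $(s,X)$. Since $sX$ is centered, $\mathbb E^X\langle P_jf,sX\rangle=\mathbb E_c\langle P_jf,U_j\rangle$. The inequalities of Minkowski and Cauchy–Schwarz give

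$$(\mathbb E_c\|U_j\|^2)^{1/2}\leqslant\mathbb E\big[\|P_jX\|\,(e^{\|FX\|^2/\varepsilon^2}-1)^{1/2}\big]\leqslant(\eta\,\mathbb E\|P_jX\|^2)^{1/2}.$$

Hence $2\mathbb E^X\langle P_jf,sX\rangle\leqslant\mathbb E_c\|P_jf\|^2+\eta\mathbb E\|P_jX\|^2$, and we sum over $j$.

(b) Put $Z=P_jX$ and $a=\mathbb E^Z[sZ|Y]$. By Kullback duality, $\|a\|^2$ is at most $2\sigma_j^2$ times the divergence of the posterior law of $sZ$ from its prior. The mean of this divergence is the mutual information. Taking $Q=\mathbb P_c$ bounds it by $\mathbb E\|FZ\|^2/(2\varepsilon^2)$. So $\mathbb E^Z\|a\|^2\leqslant\eta\mathbb E\|Z\|^2$, and

$$2\,\mathbb E^Z\langle P_jf,sZ\rangle=2\,\mathbb E^Z\langle P_jf,a\rangle\leqslant\mathbb E^Z\|P_jf\|^2+\eta\,\mathbb E\|Z\|^2 .$$

Either $Z=X$ or $Z=0$. Therefore the left side equals $2\mathbb E^X\langle P_jf,sX\rangle$, and $\mathbb E^Z\|P_jf\|^2\leqslant\mathbb E^X\|P_jf\|^2+\mathbb E_c\|P_jf\|^2$. We sum over $j$. $\square$

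## Appendix B

**Proof of Theorem 2.1.** We use one intermediate result for each implication. The first relies on Gaussian integration by parts with a posterior replica, a device familiar in Bayesian inference [16].

**Proposition B.1** *Let $0\leqslant\theta\leqslant1/8$ and assume $S(\theta,8\varepsilon)$. Put $\Psi(z,x)=(1-4\theta)\|z-x\|^2+\frac12\Omega(z)$. There is an estimator with values in the closed convex hull of $K$ such that $\mathbb E_x\Psi(\hat x,x)\leqslant q(x)$ for all $x$.*

*Proof.* *Step 1: a Bayesian inequality.* Let $(x,k)$ be independent of $\xi$ and equal to $(z_i,k_i)\in\mathcal X\times K$ with probability $\pi_i$, for $i\leqslant N$. Let $Y$ be the observation of $x$. The posterior weights are

$$p_i\propto\pi_i\exp\big\{\varepsilon^{-2}\big(Y(Fz_i)-\|Fz_i\|^2/2\big)\big\}.$$

Draw $(x',k')$ with these weights. Given $Y$, the pairs $(x,k)$ and $(x',k')$ are independent and have the same law. Put $a=\mathbb E[x|Y]$, $\bar k=\mathbb E[k|Y]$ and

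$$\mathcal R=\mathbb E\|\bar k-x\|^2,\qquad\mathcal V=\mathbb E\|k-\bar k\|^2=\tfrac12\mathbb E\|k'-k\|^2,\qquad\mathcal P=\mathbb E\,\mathrm{pen}(k).$$

Expanding the square gives

$$\mathcal R=\mathbb E\|x-k\|^2+2\Gamma-\mathcal V,\qquad\Gamma:=\mathbb E\langle x-a,k\rangle=\mathbb E\langle x'-a,k'-k\rangle. \tag{9}$$

Let $T=\{k_1,\dots,k_N\}$ and $\delta>0$. For each $c\in T$, choose sources $w(c,\cdot)$ that satisfy (4), at level $8\varepsilon$, within $\delta$. The derivative of $p_i$ with respect to $\xi$ in a direction $h$ is $\varepsilon^{-1}p_i\langle z_i-a,F^\star h\rangle$. We integrate by parts conditionally on $(x,k)$, with $h=w(k,k_i)$, and sum over $i$. This yields

$$\varepsilon\,\mathbb E\,\xi(w(k,k'))=\mathbb E\langle x'-a,F^\star w(k,k')\rangle .$$

Put $e=k'-k-F^\star w(k,k')$. Since $\mathbb E\|x'-a\|^2=\mathbb E\|x-a\|^2\leqslant\mathcal R$,

$$8\Gamma=8\varepsilon\,\mathbb E\,\xi(w(k,k'))+8\,\mathbb E\langle x'-a,e\rangle\leqslant\mathbb E\Big[8\varepsilon\,\xi(w(k,k'))+\frac{\|e\|^2}\theta\Big]+16\theta\mathcal R .$$

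If $\theta=0$, then $e=0$ and the terms in $e$ are absent. Given $k=c$, the process $\xi$ is still a white noise. So (4) bounds the last expectation by $2\mathcal V+2\mathcal P+\delta$. Letting $\delta\to0$, we obtain $2\Gamma\leqslant(\mathcal V+\mathcal P)/2+4\theta\mathcal R$. By (5), $\mathbb E\,\Omega(\bar k)\leqslant\mathcal V+\mathcal P$. Together with (9), this gives

$$\mathbb E\,\Psi(\bar k,x)\leqslant\mathbb E\big[\|x-k\|^2+\mathrm{pen}(k)\big]. \tag{10}$$

*Step 2: one estimator for all signals.* The function $\Psi(\cdot,x)$ is nonnegative and lower semicontinuous. It is convex because $1-4\theta\geqslant1/2$. Fix $c\in K$. For $z\in\mathcal X$, $k\in K$ and $\delta>0$, let $\mathcal D(z,k,\delta)$ be the set of $\hat x\in L^2(\mathbb P_c;V)$ with values in the closed convex hull of $K$ such that

$$\mathbb E_z\Psi(\hat x,z)\leqslant\|z-k\|^2+\mathrm{pen}(k)+\delta .$$

These sets are convex. They are closed by Fatou's lemma, since the laws $\mathbb P_z$ are equivalent. Hence they are weakly closed. The set $\mathcal D(c,c,1)$ is bounded, hence weakly compact.

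Any finitely many of them intersect. Indeed, given $(z_i,k_i)_{i\leqslant N}$, consider the vectors

$$\big(\mathbb E_{z_i}\Psi(\hat x,z_i)-\|z_i-k_i\|^2-\mathrm{pen}(k_i)\big)_{i\leqslant N},$$

where $\hat x$ takes its values in $\mathrm{conv}\{k_i\}$. The points of $\mathbb R^N$ that dominate one of these vectors form a convex set. If $0$ were outside its closure, a separating hyperplane would give a prior $\pi$ contradicting (10). By compactness, all the sets $\mathcal D(z,k,\delta)$ have a common element. $\square$

Taking $\theta=\eta/8$ proves the first implication, since $(1-\eta/2)^{-1}\leqslant1+\eta$. For the second, we test the oracle inequality on hidden perturbations of $c$.

**Proposition B.2** *Assume $O(\eta,\varepsilon)$. Let $c\in K$, and let $(X,k)$ be a finitely valued random element of $\mathcal X\times K$ with $X$ hidden. Then, with $\mathcal B$ as in (7),*

$$\mathbb E\langle X,k-c\rangle\leqslant2\eta\,\mathbb E\|X\|^2+\tfrac32\mathcal B .$$

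*Proof.* Put $f=\hat x-c$, so that $\mathbb E_c\|f\|^2\leqslant(1+\eta)\mathrm{pen}(c)$. Bound $q(c+X)$ by using $k$, and $q(c-X)$ by using $c$. This gives

$$\mathbb E^X\|f-sX\|^2\leqslant(1+\eta)\big(\mathbb E\|X\|^2-\mathbb E\langle X,k-c\rangle+\mathcal B/2\big).$$

By (8), the left side is at least $(1-\eta)\mathbb E\|X\|^2-(1+\eta)\mathrm{pen}(c)$. The claim follows, since $\mathrm{pen}(c)\leqslant\mathcal B$. $\square$

We return to the theorem. Assume $O(\eta,\varepsilon)$, and put $\theta=20L\eta$ and $\varepsilon'=\sqrt\eta\,\varepsilon/(16L)$. Fix $c$ and $k$ as in Lemma A.2, and write $v=k-c$. Let $\mathcal I$ be the left side of (7) at level $\varepsilon'$. We must show that $\mathcal I\leqslant\mathcal B$, and we may assume $\mathcal I>-\infty$. For $l\in\mathbb Z$, let $P_l=\Pi_{2^l}-\Pi_{2^{l-1}}$. Let $P_{-\infty}$ be the projection on $\ker F$. These projections sum to $I$.

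*Step 1: the dual vector.* We have $\mathbb E\,\xi(w_k)=\mathbb E\langle g_k,w_k\rangle$, so the infimum can be taken separately for each value of $k$. As it is finite, $h\mapsto\langle g_k,h\rangle$ is bounded by a multiple of $\|F^\star h\|$. Hence $\varepsilon'g_k=FD'$ for some $D'\perp\ker F$, which is a function of $k$. Minimizing over $F^\star w_k$ gives

$$\mathcal I=\mathbb E\big[\langle D'',v\rangle-\tfrac\theta4\|D''\|^2\big],\qquad D''=D'+\tfrac2\theta P_{-\infty}v .$$

Define $D$ by projecting each $P_lD''$ on the space $P_lV$. This preserves the scalar product with $v$ and does not increase the norm. It therefore suffices to prove

$$\mathbb E\langle D,v\rangle\leqslant5L\eta\,\mathbb E\|D\|^2+\mathcal B . \tag{11}$$

For $l\in\mathbb Z$ and $h\in P_lV$, we have $\langle D,h\rangle=\varepsilon'\langle g_k,Gh\rangle$. By (3), the vector $P_lD$ is $2^{1-l}\varepsilon'$-subgaussian. Lemma A.1(b) then gives

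$$\mathbb Ee^{\gamma_l^2/16}\leqslant e^{d/2},\qquad\gamma_l:=2^l\|P_lD\|/\varepsilon'. \tag{12}$$

*Step 2: cutting $D$ into $L$ pieces.* On $\{D=0\}$, all the pieces are zero. Otherwise, let $l_0$ be the integer such that $\rho:=2^{l_0}\|D\|/\varepsilon'$ lies in $(1/2,1]$. Put

$$\beta_{l_0}=64d,\qquad\beta_l=2^{l-l_0}\|P_lD\|^2/\|D\|^2\quad(l>l_0).$$

Since $F$ is bounded, $\beta_l=0$ for large $l$. Let $l_1\geqslant l_0$ be the smallest maximizer of $\beta_l$. Both $l_0$ and $l_1$ are random. Define

$$D_1=\Pi_{2^{l_0}}D,\qquad D_2=\sum_{l_0<l\leqslant l_1}P_lD,\qquad D_{2+i}=P_{l_1+i}D\quad(1\leqslant i\leqslant L-2),$$

and $D_0=D-\sum_{i=1}^LD_i$. These pieces are orthogonal. We have $\beta_{l_1}2^{l_0-l_1}\leqslant64d$, whether or not $l_1=l_0$. Hence

$$\|D_0\|^2\leqslant\sum_{l>l_1+L-2}\beta_{l_1}2^{l_0-l}\|D\|^2\leqslant64d\,2^{2-L}\|D\|^2\leqslant\eta\|D\|^2 . \tag{13}$$

*Step 3: the vectors $X_i=2LD_i$, $1\leqslant i\leqslant L$, are hidden.* Note that $(2L\varepsilon'/\varepsilon)^2=\eta/64$. We have $\|FX_1\|^2/\varepsilon^2\leqslant\eta/64$, so Lemma A.3(a) applies to $X_1$.

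For $i\geqslant3$, we have $sP_lX_i=2Ls\mathbb 1_EP_lD$ for some event $E$. Since $\cosh(\mathbb 1_Eu)\leqslant\cosh u$, this vector is $\sigma_l$-subgaussian with $\sigma_l=2^{2-l}L\varepsilon'$. Then $\sigma_l\|FP_l\|\leqslant\sqrt\eta\,\varepsilon/4$, and Lemma A.3(b) applies.

It remains to treat $X_2$. If $P_jX_2\neq0$, then $l_0<j\leqslant l_1$. For $l>l_0$ we have $\gamma_l^2=\rho^22^{l-l_0}\beta_l$. The choice of $l_1$ thus gives

$$\frac{\|FX_2\|^2}{\varepsilon^2}\leqslant\frac\eta{64}\sum_{l_0<l\leqslant l_1}\gamma_l^2\leqslant\frac\eta{32}\gamma_{l_1}^2\qquad\text{and}\qquad\gamma_{l_1}^2\geqslant32d\,2^{l_1-j}.$$

We sum over the possible values $j+i$ of $l_1$, and use $e^{\eta u}-1\leqslant\eta e^u$ and (12):

$$\mathbb E\big[(e^{\|FX_2\|^2/\varepsilon^2}-1)\mathbb 1_{\{P_jX_2\neq0\}}\big]\leqslant\eta\sum_{i\geqslant0}\mathbb E\big[e^{\gamma_{j+i}^2/32}\mathbb 1_{\{\gamma_{j+i}^2\geqslant32d2^i\}}\big]\leqslant\eta\sum_{i\geqslant0}e^{d/2-d2^i}\leqslant\eta .$$

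So Lemma A.3(a) applies to $X_2$.

*Step 4: conclusion.* Proposition B.2 gives $\mathbb E\langle D_i,v\rangle\leqslant4L\eta\,\mathbb E\|D_i\|^2+3\mathcal B/(4L)$ for $1\leqslant i\leqslant L$. By (13), $\mathbb E\langle D_0,v\rangle\leqslant\eta\,\mathbb E\|D\|^2+\mathcal B/4$. Summing these inequalities proves (11). $\square$

**Proof of Theorem 2.2.** *Lower bound.* Let $\tau=8\sqrt\eta/\kappa$, and fix $r,b$ with $H=H_\tau(r,b)>0$. Take $c\in K$ and a set $T\subset K\cap B(c,r)$ of $e^H$ points whose images under $\Pi_b$ are $\tau r$-separated. Let $\zeta$ be a standard Gaussian vector in the span of $\Pi_b(T-c)$. Let $k$ maximize $\langle\zeta,k-c\rangle$ over $T$, and put

$$X=\lambda\,\mathbb E[\zeta|k],\qquad\lambda=\frac r{2\sqrt{\eta H}} .$$

Sudakov's inequality gives $\mathbb E\langle X,k-c\rangle\geqslant4r^2$, and Lemma A.1(a) gives $2\eta\mathbb E\|X\|^2\leqslant r^2$. Apply Lemma A.3(b) with the projections $\Pi_b$ and $I-\Pi_b$. It shows that $X$ is hidden at the noise level $\varepsilon_1=\max(\varepsilon,\lambda b/\sqrt\eta)$.

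If $R>R_\eta(\varepsilon_1)$, then $O(\eta,\varepsilon_1)$ holds with $\mathrm{pen}\equiv R$. Proposition B.2 then gives $4r^2\leqslant r^2+\frac32(r^2+2R)$. Hence $R_\eta(\varepsilon_1)\geqslant r^2/2$, and

$$\bar R_\eta(\varepsilon)\geqslant\frac{\varepsilon^2r^2}{2\varepsilon_1^2}=\frac12\min\Big\{r^2,\frac{4\eta^2\varepsilon^2H}{b^2}\Big\}.$$

*Upper bounds: preparation.* Replacing $\varepsilon$ by $t\varepsilon$, with $t\geqslant1$, multiplies $\Delta(\tau)$ by at most $t^2$. So it suffices to bound $R_\eta(\varepsilon)$. Let $\tau=\frac1{10}\sqrt{\eta/L}$ in general, and $\tau=\sqrt\eta/20$ in the convex case. We may assume $\Delta(\tau)<\infty$, and we fix $\delta>\Delta(\tau)$.

Let $m\geqslant1$ be the least integer with $4^m/2\geqslant d\log(3/\tau)$. For both values of $\tau$,

$$m+1\leqslant\tfrac52+\tfrac12\log_2(3d/\tau)\leqslant1+\tfrac L2+\tfrac14\log_2L\leqslant L .$$

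Put $b_l^2=4^l\varepsilon^2/(2\delta)$. Let $\Pi^l=\Pi_{b_l}$ for $0\leqslant l<m$, let $\Pi^m=I$, and let $Q_l=\Pi^l-\Pi^{l-1}$ for $1\leqslant l\leqslant m$.

Let $z\in K$ and $r^2\geqslant\delta$. Every $\tau r$-separated subset of $\Pi^l(K\cap B(z,r))$ has log-cardinality at most $4^l/2$. For $l<m$ this follows from the definition of $\Delta(\tau)$. For $l=m$ it follows from the bounds $|K|$ and $(3/\tau)^M$ on the cardinality. Since $1/2<\log2$, the case $l=0$ gives

$$\|\Pi^0(k-z)\|^2\leqslant\tau^2(\delta+\|k-z\|^2),\qquad k,z\in K. \tag{14}$$

Now let $1\leqslant l\leqslant m$ and $\rho^2\geqslant\delta$, and let $k$ be a finitely valued random element of $K$. We claim that there is a function $Z$ of $k$ with

$$\mathbb E\|\Pi^l(k-\mathbb E[k|Z])\|^2\leqslant\tau^2\big(\rho^2+4\mathbb E\|k-z\|^2\big),\qquad\mathrm{Ent}(Z)\leqslant4^l+\frac{\mathbb E\|k-z\|^2}{\rho^2}. \tag{15}$$

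Let $j\geqslant0$ be the least integer with $\|k-z\|\leqslant2^j\rho$. Let $Z$ consist of $j$ and of the point nearest to $\Pi^lk$ in a maximal $\tau2^j\rho$-separated subset of $\Pi^l(K\cap B(z,2^j\rho))$. The first bound follows from $4^j\rho^2\leqslant\rho^2+4\|k-z\|^2$. The second follows from $\mathrm{Ent}(j)\leqslant(1+\mathbb Ej)\log2$ and $j\leqslant\|k-z\|^2/\rho^2$.

We check $S(\eta/8,8\varepsilon)$ for a constant penalty by means of Lemma A.2. Fix $c$ and $k$ as in that lemma, and put $v=k-c$ and $W=\mathbb E\|v\|^2$. Given functions $Z_1,\dots,Z_m$ of $k$, take

$$w_k=\sum_{l=1}^mGQ_l\,\mathbb E[v|Z_l],\qquad\mathcal S=\sum_{l=1}^m4^{-l}\,\mathrm{Ent}(Z_l).$$

By Lemma A.1(a), (3) and the Cauchy–Schwarz inequality,

$$8\varepsilon\,\mathbb E\,\xi(w_k)\leqslant8\sum_{l=1}^m\Big(2\,\mathrm{Ent}(Z_l)\,\frac{\varepsilon^2}{b_{l-1}^2}\,\mathbb E\|Q_lv\|^2\Big)^{1/2}\leqslant32\sqrt{\delta\mathcal SW}\leqslant\frac W2+512\,\delta\mathcal S .$$

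The approximation error is

$$\mathcal E:=\mathbb E\|v-F^\star w_k\|^2=\mathbb E\|\Pi^0v\|^2+\sum_{l=1}^m\mathbb E\|Q_l(k-\mathbb E[k|Z_l])\|^2 .$$

Thus (7) holds with $\mathrm{pen}\equiv R$ as soon as

$$512\,\delta\mathcal S+8\mathcal E/\eta-W/2\leqslant2R. \tag{16}$$

If this can be arranged for all $c$ and $k$, Theorem 2.1 gives $R_\eta(\varepsilon)\leqslant2R$.

*General $K$.* Take $Z_l$ from (15), with $z=c$ and $\rho^2=\max(W,\delta)$. Then $\mathcal S\leqslant2m$. With (14), we also get $\mathcal E\leqslant5L\tau^2(W+\delta)=\eta(W+\delta)/20$. So (16) holds with $R=CL\delta$.

*Convex $K$.* Let $T$ be the support of $k$, and put $\rho^2=\max(\delta,W/m)$. Consider partitions $\mathcal F_1,\dots,\mathcal F_{m+1}$ of $T$, each refining the previous one, the last being the partition into points. Put $k_l=\mathbb E[k|\mathcal F_l]$, which belongs to $K$ by convexity. Choose the partitions so as to minimize

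$$\Phi=\sum_{l=1}^m\Big\{\mathbb E\|\Pi^l(k-k_l)\|^2+\tau^2\rho^24^{-l}\,\mathrm{Ent}(\mathcal F_l)\Big\}.$$

One competitor is the sequence generated by $(Z_1,\dots,Z_l)$ from the general case. Its entropies are at most $2\cdot4^l$, and its errors are at most $5\tau^2m\rho^2$. So the minimum satisfies $\Phi\leqslant7m^2\tau^2\rho^2$. We now let $Z_l$ be the cell of the minimizing $\mathcal F_l$ that contains $k$. Then $\mathcal S\leqslant7m^2$.

Put $y_l=k_{l+1}-k_l$. On each cell of $\mathcal F_l$, apply (15) to $k_{l+1}$ with center $z=k_l$. This refines $\mathcal F_l$ into a partition that is still coarser than $\mathcal F_{l+1}$. We have

$$\mathbb E\|\Pi^l(k-k_l)\|^2=\mathbb E\|\Pi^l(k-k_{l+1})\|^2+\mathbb E\|\Pi^ly_l\|^2 .$$

The refinement replaces the last term by at most $\tau^2(\rho^2+4\mathbb E\|y_l\|^2)$. It raises the entropy term of $\Phi$ by at most $\tau^2(\rho^2+\mathbb E\|y_l\|^2)$. By minimality,

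$$\mathbb E\|\Pi^ly_l\|^2\leqslant\tau^2\big(2\rho^2+5\mathbb E\|y_l\|^2\big).$$

The $y_j$ are martingale differences, and $k-k_l=\sum_{j=l}^my_j$. Hence

$$\sum_{l=1}^m\mathbb E\|Q_l(k-k_l)\|^2\leqslant\sum_{j=1}^m\mathbb E\|\Pi^jy_j\|^2\leqslant\tau^2(2m\rho^2+5W).$$

With (14), this gives $\mathcal E\leqslant8\tau^2(W+m\delta)=\eta(W+m\delta)/50$. So (16) holds with $R=CL^2\delta$.

In both cases we conclude by letting $\delta$ decrease to $\Delta(\tau)$. $\square$

**Proof of Theorem 2.3.** Let $C_1$ be a large absolute constant, and put

$$A=\lceil C_1t^4\rceil,\qquad h_1=\lceil C_1t^4J/\eta\rceil,\qquad h_l=A^{l-1}h_1 .$$

Consider the rooted tree of depth $J$ in which each node of depth $l-1$ has $2^{h_l}$ children. To such a node $v$, attach a Euclidean space $E_v$ of dimension $2^{h_l}$ and a subspace $E_v'$ of dimension $12h_l$. Let $\mathcal X=\mathcal Y$ be the orthogonal sum of the $E_v$. Let $F$ act on $E_v$ as multiplication by $\sqrt{h_l/2}$.

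The children $u$ of $v$ index an orthonormal basis $(e_u)$ of $E_v$. They also index unit vectors $z_u\in E_v'$ whose mutual scalar products lie in $[-1/2,1/2]$. Such vectors exist: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^{h_l}e^{-3h_l/2}<1$. Each path $u_0,\dots,u_J$ from the root to a leaf defines

$$k=\sum_{l=1}^Je_{u_l}\in K_1,\qquad\tilde k=\sum_{l=1}^Jz_{u_l}\in K_2 .$$

The bounds on $L$ follow from $h_J\leqslant\log_2|K_i|\leqslant2h_J$.

(a) If two paths differ at depth $l$, that level contributes $2$ to the squared distance in $K_1$, and between $1$ and $3$ in $K_2$. Otherwise it contributes $0$ to both. Next, let $l$ be the last level with $h_l/2\leqslant b^2$. Then $\Pi_bK_i$ has at most $2^{2h_l}$ points, and it has one point if there is no such level. So $H_\tau(r,b)\leqslant3b^2$.

(b) Let $k$ and $k'$ be independent and uniform on $K_1$, and let $f=\mathbb E[k|Y]$. The Bayes risk is $J-\mathbb E\langle f,k\rangle$. Since $\|f\|^2\leqslant J$, a change of measure to $\mathbb P_0$ and the Cauchy–Schwarz inequality give

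$$(\mathbb E\langle f,k\rangle)^2\leqslant J\,\mathbb E\big[\langle k,k'\rangle e^{\langle Fk,Fk'\rangle}\big]\leqslant J\sum_{j=1}^Jj\,(\sqrt e/2)^{h_1+\dots+h_j}\leqslant J/4 .$$

Here $j$ is the depth of the last common node of the two paths. The Bayes risk is therefore at least $J/2$.

(c) In $K_2$, a quadratic statistic detects energy in the small space $E_v'$, and this reveals all the ancestors of $v$.

By adding and subtracting an independent noise, we obtain two independent observations $Z,Z'$ of $x$. Their noise has variance $\sigma_l^2=4t^2/h_l$ in each coordinate of level $l$. This randomization can be averaged out at the end, by Jensen's inequality. Let $x_v$ and $Z_v$ be the projections of $x$ and $Z$ on $E_v'$. We *mark* an internal node $v$ if $\|Z_v\|^2-48t^2\geqslant1/8$.

The statistic $\|Z_v\|^2-48t^2$ has mean $\|x_v\|^2$ and variance $(16t^2\|x_v\|^2+384t^4)/h_l$. If $\|x_v\|\geqslant1/2$, Chebyshev's inequality shows that $v$ is unmarked with probability at most $Ct^4/h_1$. If $\|x_v\|\leqslant1/4$, the Gaussian and chi-square tail bounds show that $v$ is marked with probability at most $2e^{-h_l/(Ct^4)}$. There are at most $2^{2h_l/A}$ nodes of depth $l-1$. For $C_1$ large, the number $N$ of marked nodes therefore satisfies $\mathbb EN\leqslant16\|x\|^2+2J$.

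Let $U$ be the span of the $z_u$, where $u$ ranges over the marked nodes and their ancestors, the root excluded. Let $\hat x$ be the projection of $Z'$ on $U$. The space $U$ is a sum of subspaces of dimension at most $N$, one in each level. So

$$\mathbb E_x\|\hat x-x\|^2\leqslant\mathbb E\,\mathrm{dist}^2(x,U)+2\sigma_1^2\,\mathbb EN .$$

Let $\tilde k\in K_2$ be nearest to $x$, with path $(u_l)$, and put $\delta=\|x-\tilde k\|$. Note that $\|x\|^2\leqslant2\delta^2+2J$. Let $j$ be the last index in $\{1,\dots,J\}$ with $\|x_{u_{j-1}}\|\geqslant1/2$, and take $j=1$ if there is none. The vector $y=\sum_{1\leqslant l<j}z_{u_l}$ belongs to $U$, except with probability at most $Ct^4/h_1$. Moreover,

$$\|x-y\|^2-\delta^2=\sum_{l\geqslant j}\big(2\langle x,z_{u_l}\rangle-1\big)\leqslant2\langle x,z_{u_j}\rangle-1\leqslant1+2\delta .$$

On the exceptional event we use $0\in U$. Altogether, for $C_1$ large,

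$$\mathbb E_x\|\hat x-x\|^2\leqslant\delta^2+2\delta+1+\frac{Ct^4}{h_1}(\delta^2+J)\leqslant(1+\eta)\delta^2+\frac4\eta .$$

(d) Let $\varepsilon_0=7/\kappa$ and $\theta_0=\varepsilon_0^{-2}$. Build a random $k\in K_2$ by taking for $u_l$ the child $u$ of $u_{l-1}$ that maximizes $\xi(z_u)$. Put $D=\varepsilon_0F^{-1}g_k$. The noises in the different $E_v$ are independent, so we may apply Sudakov's inequality and Lemma A.1(a) level by level. They give $\mathbb E\langle D,k\rangle\geqslant7J$ and $\mathbb E\|D\|^2\leqslant3\varepsilon_0^2J$. Also $\mathbb ED=0$. For any $c\in K_2$, the left side of (7) is thus at least

$$\mathbb E\langle D,k-c\rangle-\tfrac{\theta_0}4\mathbb E\|D\|^2\geqslant6J,$$

whereas $\mathcal B\leqslant3J+2J$. $\square$

**Proof of Theorem 2.4.** The first statement is Proposition B.1 with $\theta=0$. For the converse, fix $c\in K$ and translate so that $c=0$. Let $U$ be a finite-dimensional subspace on which $F$ is injective. Take as prior the centered Gaussian vector $X\in U$ such that $FX$ has covariance $(\varepsilon^2/3)I$ on $FU$. Put $a=\mathbb E[X|Y]$. Then $Fa$ has covariance $(\varepsilon^2/12)I$, so $2a$ has the same law as $X$.

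For every $z$, we have $\Omega(z)\geqslant q(2a)-\|2a-z\|^2$. Hence

$$\|z-a\|^2+\tfrac12\Omega(z)\geqslant\tfrac12q(2a)-\|a\|^2 .$$

Averaging (6) over the prior, we get

$$\mathbb Eq(X)\geqslant\mathbb E\|X-a\|^2+\tfrac12\mathbb Eq(2a)-\mathbb E\|a\|^2=\tfrac12\mathbb E\|X\|^2+\tfrac12\mathbb Eq(X).$$

Since $\mathbb Eq(X)$ is finite, this means

$$\mathbb E\sup_{k\in K}\big\{2\langle X,k\rangle-\|k\|^2-\mathrm{pen}(k)\big\}\leqslant0. \tag{17}$$

First take $U=\mathbb Ru$ with $Fu\neq0$, and keep only $0$ and $k$ in the supremum. This bounds $|\langle u,k\rangle|/\|Fu\|$ uniformly in $u$. Such vectors $u$ are dense, so $k=F^\star w_k$ for some $w_k$ in the closure of the range of $F$.

Now let $FU$ increase to a dense subspace of that range. Since $\langle X,k\rangle=\langle FX,w_k\rangle$, inequality (17) gives in the limit, for every finite $T\subset K$,

$$\mathbb E\max_{k\in T}\Big\{\tfrac{2\varepsilon}{\sqrt3}\,\xi(w_k)-\|k\|^2-\mathrm{pen}(k)\Big\}\leqslant0 .$$

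Thus $S(0,2\varepsilon/\sqrt3)$ holds, and so does $S(0,\varepsilon)$. $\square$
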